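# THE RATE OF APPROXIMATION OF OPERATOR CONSTRAINTS IN MULTISTAGE STOCHASTIC LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Tobias [1, Proposition 4] proved that optimal values converge when an operator constraint is replaced by $n$ scalar constraints. We find the best rate of this method for $N$-stage linear programs with a constant constraint matrix. The noise is bounded and $d$-dimensional, and its law has a positive density with respect to an arbitrary product measure over the stages. The right-hand side, the bounds, and the cost multiplied by this density have Hölder smoothness $s\le2$.

We construct a single system of test functions for which every such feasible problem is approximated with error $O(n^{-s/d})$, and we recover a feasible policy of the same accuracy (Proposition 4). No Slater condition, relatively complete recourse or Lagrange multiplier is needed. If the first stage is deterministic, the density is $s$-smooth and the support has positive volume, then no system has a better rate. For the uniform law, the Haar system suggested in [1] can give only $n^{-1/d}$, even with affine data. We also show that neither the assumption on the matrix nor that on the law can be omitted.

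**1.** Let $\xi=(\xi_1,\dots,\xi_N)$, where $\xi_k\in[0,1]^{d_k}$ and $d=\sum d_k\ge1$. Denote the law of $\xi$ by $P$, its support by $\Omega$, and the $\sigma$-algebra generated by $\xi^k=(\xi_1,\dots,\xi_k)$ by $F_k$. A decision is an element $x=(x_1,\dots,x_N)$ of $X=L^\infty(P;R^m)$, where $x_k$ has $m_k$ coordinates. We write $x^k=(x_1,\dots,x_k)$. The values $d_k=0$ and $m_k=0$ are allowed.

Put $\Pi x=(E(x_k\mid F_k))_{k\le N}$, and call $x$ adapted if $x=\Pi x$. For an $l\times m$ matrix $B$ put $Ax=(Bx,\ x-\Pi x)$, and let $\langle x,\sigma\rangle=E\,x\cdot\sigma$. Problem (P) is

$$\langle x,\sigma\rangle\to\min,\qquad Ax=(y,0),\qquad c_1\le x\le c_2\ \text{ a.s.},\tag{1}$$

where $\sigma$ is integrable and $y,c_1,c_2$ are bounded. Given test functions $\varphi_i\in L^1(P;R^{l+m})$, the relaxed problem $(P_n)$ of [1] is

$$\langle x,\sigma\rangle\to\min,\qquad \langle Ax-(y,0),\varphi_i\rangle=0\quad(i\le n),\qquad c_1\le x\le c_2\ \text{ a.s.}\tag{2}$$

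Let $M,M_n$ be the feasible sets and $\alpha,\alpha_n$ the values. We always suppose $M\ne\varnothing$. Since $A$ is weak\* continuous, both minima are attained, and $\alpha_n\le\alpha$. The argument of [1] gives $\alpha_n\to\alpha$ if the system $\{\varphi_i\}$ is *total*, that is, annihilates no nonzero bounded function.

We use two assumptions.

(H1) The matrix $B$ does not depend on $\xi$.

(H2) $dP=p\,d\mu$, where $\mu=\mu_1\otimes\dots\otimes\mu_N$, each $\mu_k$ is a probability measure on $[0,1]^{d_k}$, and $p>0$ $\mu$-a.e.

The measures $\mu_k$ may be singular, and their supports are arbitrary. The data may depend on the whole path $\xi$.

For $0<s\le2$ and a function $f$ on a compact set, let $\|f\|_s$ be the infimum of the numbers $c\ge\sup|f|$ with the following property. For each point $\xi$ of the set there is a vector $a$ with $|a|\le c$ such that

$$|f(\eta)-f(\xi)-a\cdot(\eta-\xi)|\le c|\eta-\xi|^s\quad\text{for all points }\eta\text{ of the set.}$$

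For vector functions we take the maximum over the coordinates. This norm is finite for $s$-Hölder functions if $s\le1$, and for functions with an $(s-1)$-Hölder gradient on the cube if $s>1$. Norms of the data are taken on $\Omega$.

**2.** In this section $\mu$ is any probability measure on $I=[0,1]^d$, and constants $C$ depend only on $d$. By an *averaging operator* we mean an operator $Tf(\xi)=\int t(\xi,\eta)f(\eta)\,d\mu(\eta)$ with a bounded kernel $t\ge0$ and $T1=1$ a.e. Put

$$\iota(\xi)=\xi,\qquad v_T(\xi)=\int|\eta-\xi|^2t(\xi,\eta)\,d\mu(\eta),\qquad e_T=|T\iota-\iota|+v_T^{s/2}.$$

The definition of the norm and Jensen's inequality give the Korovkin-type estimate

$$|Tf-f|\le\|f\|_s\,e_T\quad\text{a.e.}\tag{3}$$

Averaging over cubes of side $h$ gives $v_T=O(h^2)$, but in general only $|T\iota-\iota|=O(h)$. The main step is to make both quantities $O(h^2)$ in the mean while keeping positivity, symmetry and rank $O(h^{-d})$.

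**Proposition 1.** *For every $L\ge1$ there is an averaging operator $H$ with a symmetric kernel $\sum_{i,j\le J}a_{ij}\beta_i(\xi)\beta_j(\eta)$, where the $\beta_j$ are bounded, such that*

$$J\le CL^{d/2},\qquad \int\big(|H\iota-\iota|+v_H\big)\,d\mu\le C/L .$$

**Proof.** *Step 1.* Let $\Theta=(-L,L)^d$ and $\rho(\theta)=L^{-d}\prod_i(1-|\theta_i|/L)^+$. This is a log-concave probability density. The function $u=\nabla\log\rho$, defined a.e. on $\Theta$, satisfies $\int|u|\rho\,d\theta\le2d/L$.

For $g\in C(I)$ put

$$\Lambda(\theta)=\log\int e^{\theta\cdot\eta-g(\eta)}d\mu(\eta),\qquad \tilde g(\xi)=\log\int e^{\theta\cdot\xi-\Lambda(\theta)}\rho(\theta)\,d\theta .$$

The continuous map $g\mapsto\tilde g-\tilde g(0)$ preserves the compact convex set of $L\sqrt d$-Lipschitz functions on $I$ that vanish at $0$. By Schauder's theorem it has a fixed point $g$.

Put $\gamma(\xi,\theta)=e^{\theta\cdot\xi-g(\xi)-\Lambda(\theta)}$. Then $\int\gamma\,d\mu=1$ and $\int\gamma\rho\,d\theta=e^{\tilde g(0)}$, so $\tilde g(0)=0$ by Fubini's theorem. Extend $g$ to $R^d$ by $g=\tilde g$.

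The function $\Lambda$ is smooth and convex. Hence, for every $\xi\in R^d$, the function $\pi_\xi=\gamma(\xi,\cdot)\rho$ is a log-concave, Lipschitz, compactly supported probability density. Its mean is $\nabla g(\xi)$ and its covariance is $\nabla^2g(\xi)$. Moreover,

$$\int\pi_\xi\,d\mu(\xi)=\rho,\qquad \nabla_\theta\log\pi_\xi=\xi-\nabla\Lambda+u\quad\text{a.e. on }\Theta.\tag{4}$$

*Step 2.* We construct the functions $\beta_j$. Put $G(\xi)=g(\xi)+L|\xi|^2/2$ and $|v|_\xi^2=v\cdot\nabla^2G(\xi)v$, so that $|v|_\xi\ge|v|$.

By Borell's inequality [2], there is an absolute constant $C_0\ge1$ such that $\|\ell\|_{L^3}\le C_0\|\ell\|_{L^2}$ for all affine functions $\ell$ and all log-concave probability measures. The third derivatives of $G$ are the third central moments of $\pi_\xi$. Thus Hölder's inequality gives $|D^3G(\xi)[v,v,h]|\le C_0^3|v|_\xi^2|h|_\xi$. With $r=1/(2C_0^3)$, this says that

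$$\Big|\frac d{dt}\log|v|_{\xi+th}\Big|\le\frac{|h|_{\xi+th}}{4r}.$$

Taking $v=h\neq0$, we see that the derivative of $1/|h|_{\xi+th}$ is at most $1/(4r)$ in absolute value. So $|h|_\xi\le r$ implies $|h|_{\xi+th}\le2r$ for $0\le t\le1$. Integrating the displayed inequality, we get

$$\tfrac12|v|_\xi\le|v|_\eta\le2|v|_\xi\qquad\text{whenever }|\eta-\xi|_\xi\le r.\tag{5}$$

Consider the ellipsoids $\mathcal E(q)=\{\eta:|\eta-q|_q<r/80\}$ with centres $q\in[-1,2]^d$. They lie in $I'=[-2,3]^d$. By (5), the integral of $(\det\nabla^2G)^{1/2}$ over each of them is at least $1/C$. The map $\nabla G$ is injective and sends $I'$ into $[-3L,4L]^d$. Therefore

$$\int_{I'}(\det\nabla^2G)^{1/2}\le\Big(5^d\int_{I'}\det\nabla^2G\Big)^{1/2}\le(35L)^{d/2}.$$

Consequently there is a maximal disjoint family $\mathcal E(q_1),\dots,\mathcal E(q_J)$, and $J\le CL^{d/2}$.

Let $\xi\in I$ and $|\zeta-\xi|_\xi=r/4$. Then $\zeta\in[-1,2]^d$, so $\mathcal E(\zeta)$ meets some $\mathcal E(q_j)$ at a point $\eta$. By (5),

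$$|\cdot|_\xi\le2|\cdot|_\zeta\le4|\cdot|_\eta\le8|\cdot|_{q_j},$$

and hence $|q_j-\zeta|_\xi\le r/8$. It follows that $|q_j-\xi|_\xi\le r$, and that $q_j-\xi$ has a positive scalar product with $\zeta-\xi$ in the metric $|\cdot|_\xi$. The direction of $\zeta-\xi$ was arbitrary. By separation, $\xi$ lies in the convex hull of $Q_\xi=\{q_j:|q_j-\xi|_\xi\le r\}$.

Order the affinely independent subsets of $\{q_1,\dots,q_J\}$. For each $\xi$, take the first one that lies in $Q_\xi$ and contains $\xi$ in its convex hull. The barycentric coordinates define Borel functions $\beta_j\ge0$ on $I$ with

$$\sum_j\beta_j=1,\qquad\sum_j\beta_j(\xi)q_j=\xi,\qquad \beta_j(\xi)>0\ \Rightarrow\ |q_j-\xi|_\xi\le r.\tag{6}$$

*Step 3.* Fix $j$ and write $q=q_j$. Let $\pi_q$ attain its maximum at $\theta_0$. Let $w_j$ be the uniform probability density on the open convex set $\Theta_j=\{\pi_q>\pi_q(\theta_0)/2\}$.

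The function $\log^+(2\pi_q/\pi_q(\theta_0))$ is Lipschitz and compactly supported, so its gradient has integral zero. By (4) this means that

$$\int(\nabla\Lambda-u)\,w_j\,d\theta=q_j.\tag{7}$$

Log-concavity gives $\{\pi_q>2^{-i}\pi_q(\theta_0)\}\subset\theta_0+i(\Theta_j-\theta_0)$ for $i\ge1$. Hence

$$1\le\pi_q(\theta_0)\operatorname{vol}(\Theta_j)\sum_{i\ge1}2^{1-i}i^d,$$

and so $w_j\le C\pi_q$.

Suppose now that $\beta_j(\xi)>0$, and put $\ell(\theta)=(\xi-q)\cdot(\theta-\nabla g(q))$. By (5) and (6), $|\xi-q|_\zeta\le1$ for all $\zeta$ on the segment $[q,\xi]$. Taylor's formula for $g$ gives $\pi_\xi\ge e^{\ell-1/2}\pi_q$. Also,

$$\int\ell^2w_j\le C\int\ell^2\pi_q\le C|\xi-q|_q^2\le C .$$

Let $\theta^*$ maximize $|\ell|$ on the closure of $\Theta_j$. Then $|\ell|\ge|\ell(\theta^*)|/2$ on the set $\frac34\theta^*+\frac14\Theta_j$, whose $w_j$-measure is $4^{-d}$. Thus $|\ell|\le C$ on $\Theta_j$, and $w_j\le C\pi_\xi$. We have found $\kappa\in(0,1)$, depending only on $d$, such that

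$$\kappa\sum_j\beta_j(\xi)w_j\le\pi_\xi\qquad(\xi\in I).\tag{8}$$

*Step 4.* For $f\in L^\infty(\mu)$ put $\hat f(\theta)=\int f(\eta)\gamma(\eta,\theta)\,d\mu(\eta)$ and

$$Kf(\xi)=\int\hat f\,\pi_\xi\,d\theta,\qquad K_0f(\xi)=\sum_j\beta_j(\xi)\int\hat f\,w_j\,d\theta .$$

Both operators are positive and preserve constants. The operator $K$ is symmetric, because $\int f_1Kf_2\,d\mu=\int\hat f_1\hat f_2\,\rho\,d\theta$.

We have $\hat\iota=\nabla\Lambda$ and $\int\nabla_\theta\pi_\xi\,d\theta=0$. So (4), (6) and (7) give

$$K\iota(\xi)-\xi=\int u\,\pi_\xi\,d\theta,\qquad K_0\iota(\xi)-\xi=\sum_j\beta_j(\xi)\int u\,w_j\,d\theta .$$

By (4) and (8),

$$\|K\iota-\iota\|_{L^1(\mu)}\le\frac{2d}L,\qquad\|K_0\iota-\iota\|_{L^1(\mu)}\le\frac{2d}{\kappa L}.\tag{9}$$

It remains to combine the symmetry of $K$ with the small rank of $K_0$. By (8), the operator $K-\kappa K_0$ is positive, and it maps $1$ to $1-\kappa$. Hence $Z=\mathrm{Id}-K+\kappa K_0$ has a positive inverse on $L^\infty(\mu)$, given by the Neumann series, and $Z^{-1}1=1/\kappa$. Put

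$$R=\kappa K_0Z^{-1}=\mathrm{Id}-(\mathrm{Id}-K)Z^{-1}.\tag{10}$$

The first expression shows that $R1=1$ and that $Rf=\sum_j\beta_j\nu_j(f)$ with positive functionals $\nu_j$. The second shows that $\int Rf\,d\mu=\int f\,d\mu$.

Discard the indices for which $\int\beta_j\,d\mu=0$. For $f\ge0$ we have $0\le\nu_j(f)\int\beta_j\,d\mu\le\int f\,d\mu$, so each remaining $\nu_j$ has a bounded density $\chi_j\ge0$. Thus $R$ and its adjoint $R^*$ are averaging operators, and both are contractions in $L^1(\mu)$.

From $RZ=\kappa K_0$ we obtain

$$R\iota-\iota=(\mathrm{Id}-R)(K_0\iota-\iota)+\kappa^{-1}R(K\iota-\iota).$$

So $\|R\iota-\iota\|_{L^1}\le C/L$ by (9). For a vector function $f$ with $|f|\le1$, (9) and (10) give

$$\int(\iota-R^*\iota)\cdot f\,d\mu=\int(\iota-K\iota)\cdot Z^{-1}f\,d\mu\le\frac{2d}{\kappa L}.$$

So $\|R^*\iota-\iota\|_{L^1}\le C/L$ as well.

The operator $H=RR^*$ has the required form, with $a_{ij}=\int\chi_i\chi_j\,d\mu$, and $\|H\iota-\iota\|_{L^1}\le C/L$. Finally, symmetry gives $\int v_H\,d\mu=2\int\iota\cdot(\iota-H\iota)\,d\mu\le C/L$. ∎

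**Remark 1.** Several ingredients are known. Step 1 solves a Schrödinger system [3], and $K$ is the associated two-step Gibbs sampler, studied in [4]. The integration by parts in $\theta$ resembles the construction of Stein kernels in [5]. The bound on $D^3G$ is the self-concordance argument of [6], and (5) is its usual consequence [7]. The count of ellipsoids is a smooth analogue of the packing bound for Macbeath regions in [8]. Barycentric weights as in (6) are used in dual quantization [9], and (10) is Nummelin's splitting [10].

The closest earlier symmetric operators of finite rank for an arbitrary measure are those of Bernstein–Durrmeyer type [11]. We know of no earlier result giving the rank and error of Proposition 1 for all $\mu$.

Constraints that hold almost surely also require a uniform estimate. For this we use a second operator, which need not preserve $\mu$.

**Proposition 2.** *For every $L\ge1$ there is an averaging operator $S$ with a kernel $\sum_{j\le J}\tau_j(\xi)\psi_j(\eta)$, where the $\psi_j$ are bounded, such that $J\le CL^{d/2}$ and $|S\iota-\iota|+v_S\le C/L$ on $\operatorname{supp}\mu$.*

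**Proof.** Let $\Gamma(\xi)=(\xi,|\xi|^2)$, and let $W\subset R^{d+1}$ be the convex hull of $\Gamma(\operatorname{supp}\mu)$. It lies in the ball of radius $d+1$ about the origin. On the concentric sphere of radius $d+2$ choose an $L^{-1/2}$-net $a_1,\dots,a_J$ with $J\le CL^{d/2}$. Let $z_j$ be the point of $W$ nearest to $a_j$.

Given a unit vector $v$, let $z$ maximize $v\cdot z$ on $W$. For some $t\ge1$ the point $a=z+tv$ lies on the sphere. Choose $j$ with $|a-a_j|\le L^{-1/2}$. Since $(a_j-z_j)\cdot(z-z_j)\le0$, we have

$$t\,v\cdot(z-z_j)\le(a-a_j)\cdot(z-z_j)-|z-z_j|^2\le\frac1{4L}.$$

Comparing support functions, we see that every point of $W$ is within $1/L$ of the convex hull of the $z_j$.

Each $z_j$ is a finite convex combination of points $\Gamma(\xi)$ with $\xi\in\operatorname{supp}\mu$. Replace these points by $\mu$-averages of $\Gamma$ over small balls. This gives bounded probability densities $\psi_j$ with $|\int\Gamma\psi_j\,d\mu-z_j|\le1/L$.

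Now choose convex weights $\tau_j(\xi)$, constant on the cells of a sufficiently fine finite partition, so that $|S\Gamma-\Gamma|\le3/L$ on the support. The assertion follows from the identity

$$v_S=S(|\iota|^2)-|\iota|^2-2\iota\cdot(S\iota-\iota).\qquad∎$$

**Remark 2.** The choice of the points $z_j$ is the polytope construction of Bronshtein and Ivanov [12].

**3.** We return to (P) under (H1) and (H2). In this section constants $C$ depend only on $B$, $N$ and the dimensions $d_k,m_k$. Write the conditions $Bx=y$, $c_1\le x\le c_2$ as $Dx\le b$, where $D$ is a constant matrix and $b=(y,-y,c_2,-c_1)$. Let $\mathbf 1$ denote a vector of ones.

**Proposition 3.** *Assume (H1) and (H2). Let $b$ be continuous on $\Omega$, let $M\ne\varnothing$, and let $z\in X$ be adapted. Suppose that for every $k=1,\dots,N$ there are an adapted $w\in X$ and an $F_k$-measurable $\varepsilon_k\ge0$ such that $w^k=z^k$ and $Dw\le b+\varepsilon_k\mathbf 1$ a.s. Then there is $\hat x\in M$ with $|\hat x-z|\le C\sum_k\varepsilon_k$ a.s.*

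**Proof.** We eliminate the variables backwards, starting with $D_N=D$ and $b_N=b$. Write $D_kx^k=D_k'x^{k-1}+D_k''x_k$. Let the rows of a matrix $U_k\ge0$ generate the polyhedral cone $\{u\ge0:u^{\mathsf T}D_k''=0\}$. By Farkas' lemma, the system $D_k''v\le a$ is solvable if and only if $U_ka\ge0$. Put

$$D_{k-1}=U_kD_k',\qquad b_{k-1}(\xi^{k-1})=\min_{\xi_k\in\operatorname{supp}\mu_k}U_kb_k(\xi^k),$$

where the minimum is taken in each coordinate. All the functions $b_k$ are continuous.

Let $0\le k\le N$, let $w$ be adapted, and suppose that $Dw\le b+\varepsilon\mathbf 1$ a.s. with an $F_k$-measurable $\varepsilon\ge0$. We claim that

$$D_jw^j\le b_j+C\varepsilon\mathbf 1\quad\text{a.s.},\qquad j=N,\dots,k.\tag{11}$$

Suppose this holds for some $j>k$. Multiplication by $U_j$ gives $D_{j-1}w^{j-1}-C\varepsilon\mathbf 1\le U_jb_j$, and the left side depends only on $\xi^{j-1}$. By (H2) and Fubini's theorem, for almost every $\xi^{j-1}$ this inequality holds for $\mu_j$-almost all $\xi_j$. By continuity it holds on all of $\operatorname{supp}\mu_j$. This proves (11).

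Applying (11) to an element of $M$, with $k=0$ and $\varepsilon=0$, we get $b_0\ge0$. Applying it to the decisions in the hypothesis, we get $D_kz^k\le b_k+C\varepsilon_k\mathbf 1$ for every $k$.

Define $\hat x_k$ successively as the point nearest to $z_k$ in the polyhedron

$$\{v:\ D_k''v\le b_k-D_k'\hat x^{k-1}\}.$$

This set is nonempty, because by induction

$$U_k(b_k-D_k'\hat x^{k-1})\ge b_{k-1}-D_{k-1}\hat x^{k-1}\ge0 .$$

The nearest point depends continuously on $z_k$ and on the right-hand side, so $\hat x$ is adapted. The last step gives $D\hat x\le b$, and hence $\hat x\in M$.

Hoffman's theorem [13] states that the distance from a point $v_0$ to a nonempty set $\{v:D_k''v\le a\}$ is at most $C|(D_k''v_0-a)^+|$, with $C$ depending only on the matrix. Thus

$$|\hat x_k-z_k|\le C\big(\varepsilon_k+|\hat x^{k-1}-z^{k-1}|\big),$$

and induction on $k$ completes the proof. ∎

We can now prove the main result.

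**Proposition 4.** *Assume (H2). There is a total system $\{\varphi_i\}\subset L^1(P;R^{l+m})$, depending only on $\mu_1,\dots,\mu_N$, $p$ and $l+m$, with the following property. Let $B$ be constant, let $0<s\le2$, and suppose that*

$$M\ne\varnothing,\qquad\Delta=\|p\sigma\|_s\,\|(y,c_1,c_2)\|_s,$$

*where both norms are finite. Then for every $n\ge1$ each solution of $(P_n)$ yields a decision $\hat x_n\in M$ such that*

$$\alpha_n\le\alpha\le\langle\hat x_n,\sigma\rangle\le\alpha_n+C\Delta\,n^{-s/d}.\tag{12}$$

*The constant $C$ depends only on $B$, $N$ and the dimensions. In particular, it does not depend on the measures $\mu_k$.*

**Proof.** For each level $\nu=0,1,\dots$, apply Propositions 1 and 2 to $\mu_k$ with $L=4^\nu$. This gives operators $H_k,S_k$ acting in the variable $\xi_k$. If $d_k=0$, both are the identity, with the single function $\beta_1=\psi_1=1$. By Jensen's inequality,

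$$\int e_{H_k}\,d\mu_k\le C2^{-\nu s},\qquad e_{S_k}\le C2^{-\nu s}.\tag{13}$$

Let $\Phi_\nu$ consist of the products $f_1(\xi_1)\cdots f_N(\xi_N)$, where $f_k$ is one of the functions $\beta_j,\psi_j$ belonging to $H_k,S_k$. The test functions of level $\nu$ are the functions $f/p$, $f\in\Phi_\nu$, multiplied by the coordinate vectors of $R^{l+m}$. They belong to $L^1(P)$. We list them level by level. The levels $0,\dots,\nu$ together contain at most $C_12^{\nu d}$ functions, where $C_1$ depends only on $N$ and the dimensions.

Put $T_k=H_1\cdots H_kS_{k+1}\cdots S_N$. Write $T_kf-f$ as a telescoping sum and apply (3) in one variable at a time. Different factors act in different variables, so (13) gives

$$|T_kf-f|\le\|f\|_s\,\delta_k,\qquad\delta_k=\sum_{j\le k}e_{H_j}(\xi_j)+C2^{-\nu s}.\tag{14}$$

The function $\delta_k$ is $F_k$-measurable, and $\int\delta_k\,d\mu\le C2^{-\nu s}$. The operator $T_N$ is symmetric in $L^2(\mu)$. By the form of the kernels, every bounded function $h$ satisfies

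$$\int hf\,d\mu=0\ \text{ for all }f\in\Phi_\nu\quad\Longrightarrow\quad T_kh=0\ \text{ for all }k.\tag{15}$$

If the premise of (15) holds at every level, then for every polynomial $f$

$$\int hf\,d\mu=\int h\,(f-T_Nf)\,d\mu\to0\qquad(\nu\to\infty).$$

Hence $h=0$, and the system is total.

Let $x$ solve $(P_n)$. If $n<C_1$, any $\hat x_n\in M$ satisfies (12), because the objective is bounded by $C\Delta$ in absolute value between $c_1$ and $c_2$. Otherwise take the largest $\nu$ with $C_12^{\nu d}\le n$. Then $2^{-\nu s}\le Cn^{-s/d}$.

By (2), (15), (H1) and the positivity of $T_k$,

$$T_kx=T_k\Pi x,\qquad BT_kx=T_ky,\qquad T_kc_1\le T_kx\le T_kc_2 .$$

The $j$-th block of $\Pi x$ depends only on $\xi^j$, so the factors with index greater than $j$ leave it unchanged. Therefore $T_kx$ is adapted, and its first $k$ blocks coincide with those of $z=T_Nx$. Furthermore, (14) gives

$$DT_kx\le T_kb\le b+\|b\|_s\delta_k\mathbf 1 .$$

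Proposition 3 now provides $\hat x_n\in M$ with $\int|\hat x_n-z|\,d\mu\le C\|b\|_s2^{-\nu s}$.

By the symmetry of $T_N$,

$$\langle\hat x_n-x,\sigma\rangle=\int(\hat x_n-z)\cdot p\sigma\,d\mu+\int x\cdot\big(T_N(p\sigma)-p\sigma\big)\,d\mu .$$

The first term is at most $C\Delta2^{-\nu s}$. So is the second, by (14) and the bound $|x|\le C\|b\|_s$. This proves (12). ∎

**Remark 3.** Tobias attributes the scheme (2) to V. L. Levin. He treats more general operators, and obtains convergence of the values and of a subsequence of solutions, without a rate. His system is a basis of $L^1$, but his proof uses only totality, and we claim only totality for ours. His conclusion therefore remains valid for our system when the data are not smooth. Estimate (12) concerns the number of constraints; we make no claim about the cost of computing the test functions.

**Remark 4.** Convergence of related relaxations is proved in [14, 15], and [15] also gives first-order estimates for relaxed marginals. The bounds of [16] involve the distance from an optimizer to the chosen subspace. The closest rates known to us are those of [17]: $O(n^{-1})$ and, under regularity assumptions, $O(n^{-2})$ for one-dimensional transport problems.

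In stochastic programming, (2) corresponds to the dual decision rules of [18]. The aggregated constraints of [19] are generated from the problem during its solution, whereas ours are fixed in advance. The stability estimate of [20], used for scenario trees, is of first order in the perturbation of the process.

**4.** We now bound the error from below for every system of test functions. Throughout this section $d_1=0$, so that the first decision is deterministic.

Consider a family of problems (P) indexed by $t\in\Sigma\subset R^q$. We say that it *admits no rate better than* $n^{-\lambda}$ if there is $c>0$ such that every system $\{\varphi_i\}$, chosen independently of $t$, satisfies both

$$\sup_{t\in\Sigma}(\alpha-\alpha_n)\ge c\,n^{-\lambda}\quad\text{for all }n\ge1$$

and

$$\limsup_{n\to\infty}n^\lambda(\alpha-\alpha_n)>0\quad\text{for Lebesgue-almost every }t\in\Sigma .$$

**Proposition 5.** *a) Let $\Omega$ have positive Lebesgue measure and let $0<s\le2$. The family with one scalar variable*

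$$Ex_1\to\min,\qquad x_1=Ex_1,\qquad-|\xi-t|^s\le x_1\le1\qquad(t\in\Omega)$$

*admits no rate better than $n^{-s/d}$.*

*b) Let $N=2$ and let $P$ be uniform on $[0,1]^d$. There is a family, with $B$ affine in $\xi$ and all other data constant, that admits no rate better than $n^{-1/d}$. In each of its problems $A$ has closed range, and some feasible $x$ lies in the interior of the set $\{c_1\le x\le c_2\}$.*

*c) Let $N=3$ and $d_2=d_3=1$. For every integer $q\ge1$ there are a law $P$ and a family, with constant $B,\sigma,y$ and uniformly bounded $\|(c_1,c_2)\|_2$, that admits no rate better than $n^{-2/q}$.*

**Proof.** Each family will have a scalar first variable $x_1$, objective $Ex_1$, and value $\alpha=0$. It will also have the following property, for some $a>0$ and some random vector $\eta$ whose law has support $\Sigma\subset[0,1]^q$ of positive volume.

(∗) Every $x_1\in L^\infty$ with $-\min(1,|\eta-t|^a)\le x_1\le0$ can be completed to a decision $x$ that satisfies all the constraints except possibly $x_1=Ex_1$.

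We first show that such a family admits no rate better than $n^{-a/q}$. For $0<\delta\le1$, let $\Sigma_n(\delta)$ be the set of $t\in\Sigma$ for which $\alpha-\alpha_n<\delta^a/2$. Suppose that it contains $n+2$ points $t_j$ at mutual distances at least $2\delta$.

The events $\{|\eta-t_j|<\delta\}$ are disjoint and have positive probability. Hence some nonzero linear combination $v$ of their indicators has $Ev=0$ and is annihilated by those coordinates of $\varphi_1,\dots,\varphi_n$ which test $x_1-Ex_1$. Normalize it so that $|v|\le1$ and $v=1$ on one of the events, say the $j$-th.

Put $x_1=\delta^a(v-1)/2$. It vanishes on that event and lies in $[-\delta^a,0]$, so (∗) applies with $t=t_j$. The completed decision belongs to $M_n$ and has cost $-\delta^a/2$. This contradicts $t_j\in\Sigma_n(\delta)$.

Thus $\Sigma_n(\delta)$ is covered by $n+1$ balls of radius $2\delta$. Take $\delta=\tau(n+1)^{-1/q}$ with $0<\tau\le1$. The union of the balls has volume at most $(4\tau)^q$. For small $\tau$ it cannot cover $\Sigma$, which gives the first required inequality.

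If $n^{a/q}(\alpha-\alpha_n)\to0$ at a point $t$, then $t$ lies in this union for all large $n$. By Fatou's lemma, such points form a set of outer measure at most $(4\tau)^q$. Letting $\tau\to0$ gives the second inequality.

It remains to verify (∗) and $\alpha=0$ in the three cases.

a) Take $\eta=\xi$ and $a=s$. Both properties are immediate.

b) Take $\eta=\xi$, $a=1$ and $x_2=(u,w)\in R^d\times R$. The constraints are

$$x_1-(\xi-t)\cdot u-w=0,\qquad|x_1|\le1,\qquad|u_i|\le1,\qquad0\le w\le d .$$

They force the constant $x_1$ to satisfy $x_1\ge-\sum_i|(\xi-t)_i|$ a.s., so $x_1\ge0$. Since $x=0$ is feasible, $\alpha=0$. For (∗), take $u_i=-\operatorname{sign}(\xi-t)_i$ and $w=x_1+\sum_i|(\xi-t)_i|$.

The decision $x_1=w=1/2$, $u=0$ is feasible and interior. The range of $A$ is $L^\infty\times\{f\in L^\infty:Ef=0\}\times\{0\}$, which is closed.

c) Let $\xi_2$ be uniform on $[0,1]$. Splitting its binary digits gives an $F_2$-measurable vector $\eta$ that is uniform on $[0,1]^q$. Given $\xi_2$, let $\xi_3$ take each of the values $(2i-2+\eta_i)/(2q)$, $i=1,\dots,q$, with probability $1/q$. These values lie in the disjoint intervals $I_i=[\frac{2i-2}{2q},\frac{2i-1}{2q}]$.

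Define $f_{i,t}(\zeta)=-(2q\zeta-2i+2-t_i)^2$ on $I_i$, and $f_{i,t}=-1$ on the other intervals. The norms $\|f_{i,t}\|_2$ are bounded uniformly in $t\in[0,1]^q$. Take $x_2=(u,w)\in R^q\times R$, $m_3=0$, and the constraints

$$x_1-\sum_iu_i-w=0,\qquad|x_1|\le1,\qquad f_{i,t}(\xi_3)\le u_i\le1,\qquad0\le w\le q .$$

For an $F_2$-measurable $u_i$, the lower bound is equivalent to $u_i\ge-(\eta_i-t_i)^2$. So every feasible decision has $x_1\ge-|\eta-t|^2$ a.s., and hence $x_1\ge0$.

Property (∗) holds with $a=2$, $u_i=-(\eta_i-t_i)^2$ and $w=x_1+|\eta-t|^2$ for every $x_1$ that is a function of $\eta$, since $w$ is then $F_2$-measurable. In this case we claim (∗) only for such $x_1$; the argument above uses no others. Taking $x_1=0$ gives $\alpha=0$. ∎

**Remark 5.** If (H2) holds and $\|p\|_s<\infty$, the problems in a) satisfy the assumptions of Proposition 4 with $\Delta$ bounded in $t$. Thus the order in (12) is optimal for every such law whose support has positive volume. For $s=2$ the lower bound in these problems is a quadratic polynomial, so further smoothness cannot improve on $n^{-2/d}$.

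Part b) shows that (H1) cannot be omitted when $s>1$. Part c) shows that without (H2) no positive exponent depending only on $s$ and $d$ is possible.

Finally, we compare our system with the one suggested in [1].

**Proposition 6.** *Let $P$ be uniform on $[0,1]^d$, and let $\{\varphi_i\}$ be the Haar system ordered by dyadic levels. There is a problem with one variable and affine data for which $\alpha-\alpha_n\ge n^{-1/d}/4$ for all $n$. With the system of Proposition 4, the same problem has error $O(n^{-2/d})$.*

**Proof.** Let $\zeta$ be the first scalar coordinate of $\xi$. Minimize $Ex_1$ subject to $x_1=Ex_1$ and $\zeta\le x_1\le2$. Then $\alpha=1$, and Proposition 4 applies with $s=2$.

The first $n$ Haar functions are constant on dyadic cubes of some side $h\ge n^{-1/d}/2$. Let $\bar\zeta$ be the average of $\zeta$ over these cubes, and put $x_1=1-h/2+\zeta-\bar\zeta$. Since $\bar\zeta\le1-h/2$ and $|\zeta-\bar\zeta|\le h/2$, we have $\zeta\le x_1\le1$. The function $x_1-Ex_1=\zeta-\bar\zeta$ is orthogonal to the first $n$ Haar functions. Hence $\alpha_n\le1-h/2$. ∎
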